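# OPTIMAL TIME-VARYING FLOWS ON CONGESTED NETWORKS WITH RANDOM TRAVEL TIMES

Claude

*Autonomous unpublished manuscript*

This paper determines how far Carey's convex program for time-varying flows, taken in continuous time, can be from the optimum of a network in which vehicles are indivisible and move at random times. We assume time-varying Poisson demands, unlimited storage, and memoryless exits. The exit rate of an arc can be set anywhere up to a concave nondecreasing function of its volume, which the program takes to be linear below one vehicle. If the program delivers $D$ vehicles by a deadline on a single-destination network of $m$ arcs, then the best control policy delivers between $(\sqrt{D+m}-\sqrt m)^2$ and $D$ in expectation. Long chains of arcs attain the lower bound asymptotically, for every ratio $D/m$. The proof rests on an exact product form: explicit local flow controls make the random network follow any plan that leaves a capacity margin, and from a suitable random start the arc volumes are independent at every instant. We also obtain bounds for total travel time, for uncontrolled networks with constant turning fractions, and for multiple commodities that can be controlled separately.

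---

Optimization models of peak period traffic usually treat the traffic as a deterministic fluid. The vehicles, messages or jobs they describe are discrete, and their arrivals and travel times are random. Randomness leaves some arcs idle while others are overloaded, and these losses are passed from arc to arc. It is therefore natural to ask how much of the performance promised by a deterministic model can be achieved, and by what controls.

We study this question for the model of Merchant and Nemhauser (1978), in which the outflow from an arc is a function of its volume. Carey (1987) made the model convex by allowing *flow controls* to hold the outflow below that function. He also gave conditions under which the optimal controls are zero. Friesz, Luque, Tobin and Wie (1989) treated exit functions in continuous time. Later convex formulations, such as those of Ziliaskopoulos (2000) and Sipione, Como and Nilsson (2026), are also deterministic.

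The random counterpart of the model is a queueing network. For constant demands, Jackson (1963) showed that the steady state arc volumes are independent, so that the cost of randomness can be computed arc by arc. For time-varying demands, such a product form is known when there is no congestion (Massey and Whitt 1993). Boucherie and Taylor (1993) found that, within the class they consider, only uncongested networks have a transient product form.

Work on the congested case has therefore relied on comparisons (Massey 1984) and on limit theorems (Mandelbaum, Massey and Reiman 1998; Clarke, Pang and Wu 2026). Maglaras (2000) and Bäuerle (2000) construct policies that track a fluid solution and become optimal as the traffic on a fixed network grows. Explicit error bounds are known for job shops with all work present at the outset (Dai and Weiss 2002; Bertsimas, Gamarnik and Sethuraman 2003). Khanna (2026) gives network-independent guarantees for the different problem of speed scaling. We know of no earlier sharp bound that covers all networks and all demand profiles.

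Under the assumptions of Section 1, we obtain the following results.

(i) Every solution of Carey's constraints that leaves a capacity margin gives rise to a product form. Under explicit flow controls, and from a suitable random start, each arc holds a Poisson number of vehicles whose mean is the planned volume, plus a safety stock whose distribution never changes.

(ii) If the program delivers $D$ vehicles on $m$ arcs, the best policy delivers at least $(\sqrt{D+m}-\sqrt m)^2$ in expectation. The topology, exit functions, horizon and demand profile do not enter the bound. A chain of arcs is asymptotically the worst network.

(iii) Suppose the network starts empty and the plan uses at most a fraction $\rho_j$ of the width of each arc $j$. Then randomness need add at most $\sum_j\rho_j^2/(1-\rho_j)$ vehicles to the expected total volume, at any time. This amount is already needed under constant demands.

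(iv) If the turning fractions are constant, these bounds hold with zero flow controls. They then bound the error of the Merchant–Nemhauser equations for an ordinary time-varying Jackson network.

The results have two main limitations.

(i) Exits are memoryless, exit functions are nondecreasing, and storage is unlimited. Spillback and overcongestion are not covered.

(ii) The errors are additive, and are small only when vehicles greatly outnumber arcs. With several commodities, each arc is counted once per commodity, and the controller must be able to treat commodities separately.

Section 1 defines the deterministic and random models. Section 2 proves the product form, and Section 3 derives the error bounds. Section 4 treats zero flow controls, and Section 5 gives the worst cases. Section 6 covers multiple commodities, and Section 7 lists open questions. Three supporting lemmas are proved in the Appendix.

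## 1. The Basic Model

The network has $m$ directed arcs and one destination node $*$, and may contain cycles. Let $A(k)$ and $B(k)$ be the sets of arcs leaving and entering node $k$. No arc leaves the destination, and at least one arc leaves every other node. The horizon is $[0,T]$. The data are

- $F_k(t)\ge0$, the demand rate at node $k\ne *$, which is bounded and measurable;
- $E_j$, the initial volume on arc $j$, which is a nonnegative integer;
- $g_j$, the exit function of arc $j$.

Let $V=\sum_jE_j+\sum_k\int_0^TF_k\,dt$ be the total traffic. In Sections 1–5 we assume the following.

**Assumption G.** Each $g_j$ is concave and nondecreasing on $[0,\infty)$, is linear on $[0,1]$, and has $g_j(0)=0$.

Linearity on $[0,1]$ says that a vehicle does not congest itself. It places no restriction on the random model, which uses $g_j$ only at integers. Assumption G implies that $g_j$ is Lipschitz with constant $g_j(1)$, and that $g_j(au)\ge ag_j(u)$ for $0\le a\le1$.

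**Model C (deterministic).** A *plan* consists of volumes $x_j(t)$, exit rates $b_j(t)$ and entry rates $d_j(t)$. All are bounded, measurable and nonnegative, $x_j$ is absolutely continuous, and

$$x_j'=d_j-b_j, \tag{1a}$$

$$\sum_{j\in A(k)}d_j=F_k+\sum_{j\in B(k)}b_j\qquad(k\neq *), \tag{1b}$$

$$b_j\le g_j(x_j), \tag{1c}$$

$$x_j(0)=E_j. \tag{1d}$$

These are the constraints of Carey (1987) in continuous time. After changing $b$ and $d$ on a null set, we may suppose that (1b) and (1c) hold at every $t$. The plan's deliveries by time $t$ are $y(t)=\int_0^t\sum_{j\in B(*)}b_j\,ds$. The greatest throughput and the least total travel time over all plans are

$$D=\sup\ y(T),\qquad J=\inf\int_0^T\sum_jx_j\,dt.$$

Both are values of convex programs.

**Model R (random).** Arc $j$ holds an integer number $X_j(t)$ of vehicles, with $X_j(0)=E_j$. Vehicles appear at the nodes in independent Poisson processes with rates $F_k(t)$. A *policy* immediately sends each vehicle reaching a node $k\ne *$ into an arc of $A(k)$. It also chooses exit rates

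$$0\le r_j(t)\le g_j(X_j(t-)). \tag{2}$$

Formally, each arc has its own independent unit-rate Poisson process of points $(t,u)$ in $[0,T]\times(0,\infty)$. One vehicle leaves the arc at each point with $u\le r_j(t)$. A policy may use the whole past of the network and may randomize, but it cannot see the future. The network is *uncontrolled* if the upper bound in (2) always holds with equality.

Let $Y(t)$ be the number of vehicles delivered by time $t$. The optimal values over all policies are

$$D^*=\sup\ \mathbb E\,Y(T),\qquad J^*=\inf\ \mathbb E\int_0^T\sum_jX_j\,dt .$$

One comparison between the models is a standard use of Jensen's inequality.

**Lemma 1.** *The expected volumes and flows of any policy form a plan. Hence $D^*\le D$ and $J^*\ge J$.*

**Proof.** Put $x_j=\mathbb EX_j$ and $b_j=\mathbb Er_j$. Then $x_j\le V$, and $b_j\le\mathbb Eg_j(X_j)\le g_j(x_j)$ by concavity. The expected number of vehicles that have reached node $k$ grows at the bounded rate $F_k+\sum_{j\in B(k)}b_j$. So the expected entries into the arcs of $A(k)$ have densities $d_j$ that satisfy (1b). Conservation of vehicles gives (1a). ∎

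Even for an uncontrolled network, the expected flows may satisfy (1c) strictly. The lemma therefore needs Carey's inequality, and would fail with the original equality.

## 2. A Product Form for Time-Varying Flows

We now go in the other direction, from a plan to a policy. This requires a capacity margin and a safety stock.

For each arc choose $\rho_j\in(0,1)$, and strengthen (1c) to

$$b_j\le\rho_j\,g_j(x_j/\rho_j). \tag{3}$$

The right side is the exit function of a road with the same free-flow speed and $\rho_j$ times the width.

Write $\Pi(x)$ for a Poisson variable with mean $x$, and $G(\rho)$ for a geometric variable with $P(G(\rho)=n)=(1-\rho)\rho^n$, $n\ge0$. The terms in any sum of such variables are independent. Define the *stock*

$$Z(\rho)=\sum_{k\ge2}k\,\Pi(\rho^k/k).$$

Its mean and generating function are

$$\mathbb EZ(\rho)=\frac{\rho^2}{1-\rho},\qquad \mathbb E\,z^{Z(\rho)}=\frac{(1-\rho)\,e^{\rho(1-z)}}{1-\rho z}. \tag{4}$$

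Thus $Z(\rho)+\Pi(\rho)$ has the law of $G(\rho)$.

Given flows $(x,b,d)$, let

$$p_j(t,n)=P\big(Z(\rho_j)+\Pi(x_j(t))=n\big).$$

When arc $j$ holds $n$ vehicles, set its exit rate to

$$r_j(t,n)=b_j(t)\,\frac{p_j(t,n-1)}{p_j(t,n)}, \tag{5}$$

with $r_j=0$ if $n=0$ or $b_j(t)=0$. The ratio is well defined, because $b_j>0$ implies $x_j>0$ by (3), and then $p_j(t,n)>0$ for every $n\ge0$. Send a vehicle reaching node $k$ at time $t$ into arc $j\in A(k)$ with probability

$$\alpha_j(t)=d_j(t)\Big/\sum_{i\in A(k)}d_i(t), \tag{6}$$

independently of the past. If the denominator is zero, any probabilities may be used.

**Theorem 1.** *Let the bounded nonnegative flows $(x,b,d)$ satisfy (1a), (1b) and (3), with any initial values $x_j(0)$. Run the random network under (5) and (6), starting from independent volumes with laws $p_j(0,\cdot)$. Then:*

*(a) The rates (5) satisfy (2).*

*(b) At every time $t$, the $m$ arc volumes and the number of vehicles delivered are independent. The volume on arc $j$ has law $p_j(t,\cdot)$, and the number delivered is Poisson with mean $y(t)$.*

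**Remark.** Suppose that the stock never moved, and that each of the other vehicles left independently at rate $b_j/x_j$. This would give the laws in (b), but it could violate (2). The rate (5) is the conditional expectation of this imagined exit rate, given only the total volume. A very large total is explained mostly by the stock, so the conditional rate stays bounded.

Replacing a rate by its conditional expectation is the idea of Gyöngy (1986). Identity (7) below is a time-dependent form of the quasi-reversibility of Kelly (1979). Safety stocks are familiar from tracking policies such as that of Maglaras (2000). When $x_j\equiv\rho_j$, (5) reduces to the rate-matching control that Whitt (2015) studied for a single queue.

**Proof.** (a) Drop the subscript $j$, and suppose that $b>0$ and $n\ge1$. If $x\ge\rho$, put $u=x/\rho$. Then Lemma A1 and (3) give

$$r(t,n)\le\rho g(u)\min\{n/x,\,1/\rho\}=g(u)\min\{n/u,\,1\}\le g(n).$$

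If $x<\rho$, then (3) reads $b\le xg(1)$, and Lemma A1 gives $r(t,n)\le b/x\le g(1)\le g(n)$. In both cases $r(t,n)\le g(\max\{1,x/\rho\})$. So the total jump rate of the network is bounded by a constant $\kappa$.

(b) Attach to the destination an extra arc $0$ that collects the delivered vehicles. It has no stock, and we put $x_0=y$, $d_0=y'$, $b_0=0$, $\alpha_0=1$, $A(*)=\{0\}$ and $F_*=0$. Let $e_j$ be the $j$th unit vector. For bounded $f$, the generator of the process is

$$L_tf(n)=\sum_k\sum_{i\in A(k)}\alpha_i\Big\{F_k\big[f(n+e_i)-f(n)\big]+\sum_{j\in B(k)}r_j(t,n_j)\big[f(n-e_j+e_i)-f(n)\big]\Big\}.$$

Let $P_t$ be the product law asserted in (b), and let $W$ be a random vector with this law. By (5), $r_j(t,n)p_j(t,n)=b_j(t)p_j(t,n-1)$. Since the coordinates of $W$ are independent, every bounded $\psi$ satisfies

$$\mathbb E\big[r_j(t,W_j)\,\psi(W)\big]=b_j\,\mathbb E\,\psi(W+e_j). \tag{7}$$

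Put $\delta_i=\mathbb E[f(W+e_i)-f(W)]$. Using (7), and then (1b), (6) and (1a), we obtain

$$\mathbb E\,L_tf(W)=\sum_k\Big(F_k+\sum_{j\in B(k)}b_j\Big)\sum_{i\in A(k)}\alpha_i\delta_i-\sum_jb_j\delta_j=\sum_i(d_i-b_i)\delta_i=\sum_ix_i'\,\delta_i .$$

Differentiating the Poisson probabilities shows that $\delta_i$ is the partial derivative of $\mathbb Ef(W)$ with respect to $x_i$. Writing $P_tf$ for $\mathbb Ef(W)$, we conclude that

$$P_tf-P_0f=\int_0^tP_sL_sf\,ds .$$

The true law $Q_t$ of the process satisfies the same equation, and $Q_0=P_0$. Since $|L_sf|\le2\kappa\sup|f|$,

$$\|P_t-Q_t\|_1\le2\kappa\int_0^t\|P_s-Q_s\|_1\,ds .$$

Gronwall's inequality gives $Q_t=P_t$. ∎

## 3. Bounds on the Error of the Deterministic Model

Theorem 1 needs a random initial state, whereas model R starts from the volumes $E_j$. We make up the difference with *dummy* vehicles, a common device in queueing theory. They exist only as counts kept by the controller.

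**Lemma 2.** *Let $0<\theta\le1$. Let $(x,b,d)$ satisfy the hypotheses of Theorem 1 for the demands $\theta F_k$, and let $\xi_j(t)$ be the arc volumes of the resulting process. Then model R, with demands $F_k$ and initial volumes $E_j$, has a policy for which*

$$\mathbb EY(t)\ge y(t)-\sum_j\mathbb E\big(\xi_j(0)-E_j\big)^+\qquad\text{for all }t .$$

*If $\theta=1$ and all $E_j=0$, then also $X_j(t)\le\xi_j(t)$ for all $j$ and $t$.*

**Proof.** The controller draws $\xi(0)$ and runs the process $\xi$ with a mixture of real and dummy vehicles. On arc $j$ it starts with $\min\{E_j,\xi_j(0)\}$ real vehicles and $(\xi_j(0)-E_j)^+$ dummies. Any other real vehicles are set aside and never moved. Each new vehicle joins $\xi$ with probability $\theta$. Otherwise it is set aside on an arc leaving its origin.

Suppose that $\xi_j=n\ge1$ and that $\ell$ of these $n$ vehicles are real. The controller releases a real vehicle at rate $r_j(t,n)\ell/n$. It moves a dummy, by simulation, at rate $r_j(t,n)(n-\ell)/n$. Both kinds are routed by (6). The real rate satisfies (2), because

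$$r_j(t,n)\,\ell/n\le g_j(n)\,\ell/n\le g_j(\ell)\le g_j(X_j).$$

The combined counts are the process of Theorem 1, which delivers $y(t)$ vehicles in expectation. No dummies are created after time $0$, and this gives the first claim. If $\theta=1$ and all $E_j=0$, no vehicle is set aside, which gives the second. ∎

Once the plan has been computed, this policy is local. Each arc needs only the time, its own counts, and notice of the dummies passed to it.

**Theorem 2.** *Under Assumption G,*

$$\big(\sqrt{D+m}-\sqrt m\,\big)^2\ \le\ D^*\ \le\ D \tag{8}$$

*and*

$$J\ \le\ J^*\ \le\ J+2T\sqrt{mV}. \tag{9}$$

**Remark.** By (8), the fraction of throughput lost to randomness is at most $2\sqrt{m/D}$. For example, if $D=10^4m$, the best policy achieves at least 98% of $D$, however long the routes are and however quickly the demands change.

**Proof.** Lemma 1 gives $D^*\le D$ and $J\le J^*$.

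Take any plan $(x,b,d)$ with deliveries $y$, and any $\rho\in(0,1)$. The scaled flows $(\rho x,\rho b,\rho d)$ satisfy (1a), (1b) and (3), with demands $\rho F_k$ and every $\rho_j=\rho$. Their initial volumes are $\rho E_j$. Lemma 2 with $\theta=\rho$, together with Lemma A2, gives a policy for which

$$\mathbb EY(t)\ge\rho\,y(t)-\frac{m\rho^2}{1-\rho}\qquad\text{for all }t. \tag{10}$$

For $v\ge0$ and $\varepsilon=1-\rho$,

$$\rho v-\frac{m\rho^2}{1-\rho}=v+2m-\varepsilon(v+m)-\frac m\varepsilon .$$

For $v>0$ this is greatest at $\varepsilon=\sqrt{m/(v+m)}$, and for $v=0$ its supremum is $0$. Hence

$$\sup_{0<\rho<1}\Big(\rho v-\frac{m\rho^2}{1-\rho}\Big)=\big(\sqrt{v+m}-\sqrt m\,\big)^2=:\varphi_m(v). \tag{11}$$

Taking $v=y(T)$, and then the supremum over plans, proves (8).

At each time, the expected total volume under the policy exceeds the planned volume by $y(t)-\mathbb EY(t)$. By (10) and $y(t)\le V$, this is at most $(1-\rho)V+m\rho^2/(1-\rho)$. By (11), the infimum of this bound over $\rho$ is

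$$V-\varphi_m(V)=2\sqrt m\,\big(\sqrt{V+m}-\sqrt m\,\big)\le2\sqrt{mV}.$$

Integrating over $[0,T]$ and taking the infimum over plans proves (9). ∎

The policy just used sets part of the traffic aside, which is unsuitable over a long horizon. The alternative is to plan all of the traffic on narrower arcs. Let $J_\rho$ be the least total travel time in model C when (1c) is replaced by (3).

**Theorem 3.** *Let Assumption G hold, and let the network start empty. For any plan satisfying (3), there is a policy under which, at every time $t$, the volumes $X_j(t)$ are bounded above by independent variables with the laws of $Z(\rho_j)+\Pi(x_j(t))$. Consequently*

$$J\ \le\ J^*\ \le\ J_\rho+T\sum_j\frac{\rho_j^2}{1-\rho_j}. \tag{12}$$

**Remark.** The right side of (3) is jointly concave in $(x_j,\rho_j)$, and $\rho^2/(1-\rho)$ is convex. So the best upper bound in (12) is itself the value of a convex program, in which the arc widths are variables. If all $\rho_j$ equal $\rho$, then $J_\rho$ is $\rho$ times the value of model C for the demands $F_k/\rho$.

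**Proof.** Apply Lemma 2 with $\theta=1$. The first statement follows from Theorem 1(b). Taking expectations and using (4) gives the upper bound in (12). The lower bound is Lemma 1. ∎

## 4. Zero Flow Controls

Suppose now that vehicles are routed independently, with given turning fractions $\alpha_j$ that are constant over time. The uncontrolled random network is then a Jackson network with volume-dependent service rates and time-varying demands. Its deterministic counterpart is the Merchant–Nemhauser system

$$x_j'=\alpha_j\Big(F_k+\sum_{i\in B(k)}g_i(x_i)\Big)-g_j(x_j),\qquad x_j(0)=E_j,\qquad j\in A(k). \tag{13}$$

The $g_j$ are Lipschitz and vanish at $0$, so (13) has a unique nonnegative solution. This solution defines a plan, whose deliveries we denote by $y(t)$.

**Theorem 4.** *Let Assumption G hold, and let the random network be uncontrolled, with constant turning fractions.*

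*(a) For every $t$,*

$$\big(\sqrt{y(t)+m}-\sqrt m\,\big)^2\ \le\ \mathbb EY(t)\ \le\ y(t).$$

*(b) Suppose that the network starts empty. Choose $\rho_j\in(0,1)$, and let $x^\rho$ solve (13) with each $g_j(x)$ replaced by $\rho_jg_j(x/\rho_j)$. Then, for every $t$, the total volume $\sum_jX_j(t)$ is stochastically no larger than*

$$\Pi\Big(\sum_jx_j^\rho(t)\Big)+\sum_jZ(\rho_j).$$

**Remark.** Flow controls do not appear in this statement, but the proof uses them to construct a slower network whose distribution is known exactly.

**Proof.** We first prove the upper bound in (a). Let $S_j(t)$ be the cumulative outflow of arc $j$ in (13). Let $\bar S_j(t)$ and $\bar x_j(t)$ be its expected cumulative outflow and expected volume in the random network. For $j\in A(k)$,

$$\bar x_j-x_j=\alpha_j\sum_{i\in B(k)}(\bar S_i-S_i)-(\bar S_j-S_j).$$

Put $w=\sum_j(\bar S_j-S_j)^+$. Whenever $\bar S_j>S_j$, we have $\bar x_j-x_j\le w$, so Lemma 1 gives

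$$(\bar S_j-S_j)'\le g_j(\bar x_j)-g_j(x_j)\le g_j(1)\,w .$$

Thus $w'\le w\sum_jg_j(1)$ almost everywhere. Since $w(0)=0$, we get $w\equiv0$, and so $\mathbb EY(t)\le y(t)$.

For the lower bound, fix $\rho$. Let $\xi$ be the process of Theorem 1 for $\rho$ times the plan (13). It has the same turning fractions $\alpha_j$. Let $\hat X$ be the uncontrolled network with the full demands and the initial volumes $\max\{E_j,\xi_j(0)\}$, and let $\hat Y$ be its deliveries. By Lemma A3(a) and Theorem 1, $\mathbb E\hat Y(t)\ge\rho y(t)$.

By Lemma A3(b), we can arrange that $X_j\le\hat X_j$ at all times, with the same demand arrivals. Conservation of vehicles then gives

$$Y(t)\ge\hat Y(t)-\sum_j(\xi_j(0)-E_j)^+ .$$

By Lemma A2, the uncontrolled network satisfies (10). This holds for every $\rho$, so (11) completes the proof of (a).

For (b), let $\xi$ be the process of Theorem 1 for the plan $x^\rho$, and start $\hat X$ from $\xi(0)$. The processes $\hat X$ and $\xi$ receive the same vehicles, and $\hat X$ delivers at least as many by Lemma A3(a). Hence $\sum_j\hat X_j(t)$ is stochastically no larger than $\sum_j\xi_j(t)$, which has the stated law. Lemma A3(b) transfers the bound to $X$. ∎

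## 5. Worst-Case Networks

We use one published result, due to Rost (1981); see Glynn and Whitt (1991) for its queueing form. Consider $m$ single-server queues in series, with independent exponential service times of mean $1$. The first queue starts with an unlimited supply of customers, and the others start empty. If $H(n,m)$ is the time at which the $n$th customer leaves the last queue, then for every $a>0$,

$$H(\lfloor am\rfloor,m)/m\to(1+\sqrt a)^2\quad\text{in probability as }m\to\infty. \tag{14}$$

For this system, comparing with a stationary process and optimizing over its parameter is a standard method (see Balázs, Cator and Seppäläinen 2006). Step (11) follows that method, and Theorem 1 makes it available for general networks and time-varying flows.

**Theorem 5.** *The following hold already when every exit function is $g_j(x)=\min\{x,1\}$.*

*(a) For every $c>0$ there are instances with $m\to\infty$, $D/m\to c$ and $D^*/\varphi_m(D)\to1$. The lower bound in Theorem 4(a) is asymptotically attained on the same instances.*

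*(b) The constant $2$ in (9) cannot be replaced by a number below $4/3$.*

*(c) For every $m$ and all $\rho_1,\dots,\rho_m\in(0,1)$, there is an initially empty network with constant demands for which*

$$\lim_{T\to\infty}\frac{J^*-J_\rho}{T}=\sum_j\frac{\rho_j^2}{1-\rho_j}.$$

**Proof.** (a) Take a chain of $m\ge2$ arcs, with $T=(1+c)m$. Place $\lceil T\rceil+1$ vehicles on the first arc, and let there be no other traffic.

Let $\Gamma_i$ be a sum of $i$ independent exponential variables of mean $1$. In the solution of (13), the first arc discharges at rate $1$, and $b_j(t)=x_j(t)=P(\Gamma_{j-1}\le t)$ for $j\ge2$. Therefore

$$y(t)=\mathbb E(t-\Gamma_{m-1})^+\ge t-m, \tag{15}$$

and $D\ge y(T)\ge cm$.

There is no route choice, so by Lemma A3(a) the uncontrolled network maximizes deliveries at all times. That network is the series system just described, with a finite supply. Fix $\tau\in[1,1+c]$ and $a>(\sqrt\tau-1)^2$. By (14), $P(Y(\tau m)\ge\lfloor am\rfloor)\to0$. Since $Y/m$ is bounded,

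$$\limsup_{m\to\infty}\ \mathbb EY(\tau m)/m\le(\sqrt\tau-1)^2. \tag{16}$$

Taking $\tau=1+c$ and using (8), we find

$$\varphi_m(cm)\le\varphi_m(y(T))\le\varphi_m(D)\le D^*=\mathbb EY(T)\le\varphi_m(cm)+o(m).$$

Now $\varphi_m(v)=m\varphi_1(v/m)$, and $\varphi_1$ is continuous and strictly increasing. All the claims in (a) follow.

(b) On the same chains, $J^*-J\ge\int_0^T(y-\mathbb EY)\,dt$. The integrand is nonnegative by Theorem 4(a). By (15), (16) and Fatou's lemma,

$$\liminf_{m\to\infty}\frac{J^*-J}{m^2}\ge\int_1^{1+c}2(\sqrt\tau-1)\,d\tau .$$

Also $T\sqrt{mV}/m^2\to(1+c)^{3/2}$. The ratio of the integral to $(1+c)^{3/2}$ tends to $4/3$ as $c\to\infty$.

(c) Give each arc $j$ its own origin, with demand rate $\rho_j$, and let the arc lead directly to the destination. The plan $b_j=x_j=\rho_j(1-e^{-t})$ satisfies (3), so $J_\rho\le T\sum_j\rho_j$.

The uncontrolled network is again optimal. Its arcs are M/M/1 queues, whose volumes converge in law to $G(\rho_j)$. Hence $\liminf J^*/T\ge\sum_j\rho_j/(1-\rho_j)$. Subtracting $\sum_j\rho_j$ gives the required lower limit, and (12) gives the upper limit. ∎

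## 6. Multiple Commodities and Shared Capacity

For several commodities, take one copy of the network for each commodity, with its own demands and destination. Merge the destinations of these copies into one node. The result is a single-destination network whose $M$ arcs are the arc–commodity pairs. What is new is that these arcs share capacity.

We therefore replace (1c) by $(x(t),b(t))\in K$, for a set $K\subset\mathbb R_+^M\times\mathbb R_+^M$. We replace (2) by $(X(t-),r(t))\in K$, with $r_j=0$ on empty arcs.

**Assumption K.** The set $K$ is nonempty, closed and convex, and $\sum_jb_j/(1+\sum_jx_j)$ is bounded on it. A point $(x,b)\in K$ remains in $K$ if some $x_j$ is increased, or if some pair $(x_j,b_j)$ is replaced by $(0,0)$.

One example is a road with exit function $g$ on which every set $U$ of commodities satisfies

$$\sum_{c\in U}b_c\le g\Big(\sum_{c\in U}x_c\Big).$$

Carey's convex multicommodity model imposes this only when $U$ contains all commodities. The other inequalities prevent one commodity from using exit capacity generated by the volume of another. Assumption K also allows constraints $\sum_jw_jb_j\le1$ with $w_j\ge0$, which describe shared servers or shared green time. It does not cover Carey's nonconvex model with proportional mixing.

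The margin condition (3) becomes

$$\big((x_j/\rho_j)_j,\ (b_j/\rho_j)_j\big)\in K, \tag{17}$$

and $J_\rho$ is defined accordingly.

**Theorem 6.** *Under Assumption K, Theorem 1 holds with (17) in place of (3) and with stocks $G(\rho_j)$ in place of $Z(\rho_j)$. Moreover,*

$$\big[(\sqrt D-\sqrt M)^+\big]^2\le D^*\le D,\qquad J\le J^*\le J+2T\sqrt{MV}.$$

*If the network starts empty, then also $J^*\le J_\rho+T\sum_j\rho_j/(1-\rho_j)$.*

**Remark.** The throughput bound is again asymptotically attained. Take the chains of Theorem 5 with $K=\{(x,b):b_j\le1\text{ for all }j\}$. The random model is unchanged, and now $D=T$.

**Proof.** An integrable random point of a closed convex set has its mean in that set, so Lemma 1 still holds.

Let $(x,b)\in K$ and $a\in[0,1]^M$. The point $((a_jx_j)_j,(a_jb_j)_j)$ is a convex combination of the corresponding points for $a\in\{0,1\}^M$, and so lies in $K$. Call this operation *thinning*.

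For geometric stocks, all the probabilities $p_j(t,n)$, $n\ge0$, are positive. Given a state $n$, put $a_j=\rho_jp_j(t,n_j-1)/p_j(t,n_j)$, with $a_j=0$ if $n_j=0$. Lemma A1 gives $a_j\le1$ and $a_jx_j/\rho_j\le n_j$. Thin the point (17) by $a$, and then increase the volumes to $n$. This shows that $(n,r)\in K$ for the rates (5). These rates are at most $b_j/\rho_j$, so the proof of Theorem 1(b) applies unchanged.

In Lemma 2, the real volumes and rates come from $(n,r)$ by thinning with the factors $\ell_j/n_j$ and then adding the vehicles set aside. So that lemma also holds.

We can now repeat the proofs of Theorems 2 and 3. By Lemma A2 and $\mathbb EG(\rho)=\rho/(1-\rho)$, the term $\rho^2/(1-\rho)$ becomes $\rho/(1-\rho)$. In place of (11) we use

$$\sup_{0<\rho<1}\Big(\rho v-\frac{M\rho}{1-\rho}\Big)=\big[(\sqrt v-\sqrt M)^+\big]^2\ge v-2\sqrt{Mv}.\qquad∎$$

## 7. Further Research

We leave three questions open.

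First, our stocks stay in place while an arc is idle, which is why the errors are additive. We do not know whether multiplying all exit rates in model R by a fixed constant always brings $J^*$ below the value $J$ of the original program. The M/M/1 queue shows that this constant would have to be at least $2$.

Second, our policies use flow controls when the turning fractions vary over time. Carey's theorem on zero flow controls suggests asking whether routing alone can achieve (8).

Third, Theorem 6 counts each arc once for each commodity. It would be useful to know when the commodities on an arc can share one stock, and what can be proved when storage is limited.

## Appendix

Lemma A1 bounds the rates (5), Lemma A2 bounds the number of dummies, and Lemma A3 supplies the comparisons used in Sections 4 and 5.

**Lemma A1.** *Let $0<\rho<1$, $x\ge0$ and $n\ge1$. Let $p$ be the law of either $G(\rho)+\Pi(x)$ or $Z(\rho)+\Pi(x)$. Then:*

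*(a) In both cases, $x\,p(n-1)\le n\,p(n)$.*

*(b) In the first case, $\rho\,p(n-1)\le p(n)$.*

*(c) In the second case, $\min\{x,\rho\}\,p(n-1)\le p(n)$.*

**Proof.** (a) Let $q$ be the law of the stock and $\pi$ the law of $\Pi(x)$. Since $x\pi(k-1)=k\pi(k)$,

$$x\,p(n-1)=\sum_{k=1}^nk\,\pi(k)\,q(n-k)\le n\,p(n).$$

(b) Here $p(n)=\rho\,p(n-1)+(1-\rho)\pi(n)$.

(c) If $x\ge\rho$, then $p$ is the law of $G(\rho)+\Pi(x-\rho)$, and (b) applies. Suppose that $x<\rho$, and put $a=1-x/\rho\in(0,1]$. By (4),

$$p(n)=(1-\rho)\,e^{\rho-x}\rho^n s_n,\qquad\text{where}\quad s_n=\sum_{k=0}^n\frac{(-a)^k}{k!}\ge0 .$$

We must show that $(1-a)s_{n-1}\le s_n$, that is,

$$a\,s_{n-1}+\frac{(-a)^n}{n!}\ge0 .$$

For $n=1$ this is an equality. For even $n$, both terms are nonnegative. For odd $n\ge3$, the alternating series bound gives $s_{n-1}\ge e^{-a}\ge e^{-1}>1/6\ge a^{n-1}/n!$. ∎

**Lemma A2.** *For $0<\rho<1$ and every integer $\ell\ge0$,*

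$$\mathbb E\big(G(\rho)+\Pi(\rho\ell)-\ell\big)^+\le\frac{\rho}{1-\rho},\qquad\mathbb E\big(Z(\rho)+\Pi(\rho\ell)-\ell\big)^+\le\frac{\rho^2}{1-\rho}.$$

**Proof.** We have $P(G(\rho)\ge n)\le\rho^n$ for every integer $n$, positive or not. Conditioning on the Poisson variable and using $\rho e^{1-\rho}\le1$, we obtain

$$P\big(G(\rho)+\Pi(\rho\ell)-\ell\ge k\big)\le\rho^{k+\ell}\,\mathbb E\rho^{-\Pi(\rho\ell)}=\rho^k\big(\rho e^{1-\rho}\big)^\ell\le\rho^k. \tag{A.1}$$

Summing over $k\ge1$ gives the first bound.

For $\ell=0$ the second bound is (4). For $\ell\ge1$, the variable $Z(\rho)+\Pi(\rho\ell)-\ell$ has the law of

$$\big[G(\rho)+\Pi(\rho(\ell-1))-(\ell-1)\big]-1 .$$

Apply (A.1) with $\ell-1$ in place of $\ell$, and sum over $k\ge2$. ∎

The last lemma records two standard couplings.

**Lemma A3.** *Consider two copies of the random network with the same constant turning fractions. The first is uncontrolled, and its initial volumes are at least those of the second.*

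*(a) Suppose that the second copy uses any rates satisfying (2), and receives a subset of the first copy's demand arrivals. Then the copies can be coupled so that the first has delivered at least as many vehicles at all times.*

*(b) Suppose that the second copy is uncontrolled and receives the same demand arrivals. Then the copies can be coupled so that the first has at least as many vehicles on every arc at all times.*

**Proof.** Drive both copies by the same Poisson points $(t,u)$ on each arc. Almost surely there are finitely many events in $[0,T]$, so we can argue by induction over events.

(a) At each node $k\neq *$, draw an independent sequence of outgoing arcs with probabilities $\alpha_j$. In both copies, the $i$th vehicle to reach $k$ takes the $i$th arc of this sequence. Each copy then has its correct law.

We claim that every arc has had at least as many exits in the first copy as in the second. While this holds, every node has received at least as many vehicles in the first copy, so every arc has had at least as many entries.

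The claim could first fail only at an exit in the second copy, on an arc whose two exit counts are equal. On that arc the first copy has at least as large a volume. Since $g_j$ is nondecreasing, it also has at least as large an exit rate. The same Poisson point therefore causes an exit in the first copy, and the claim persists. Summing over the arcs into the destination gives (a).

(b) Attach an independent choice of next arc to each Poisson point and each demand arrival, and use it in both copies. Suppose that the volumes are ordered before an event. A demand arrival preserves the order. An exit in the second copy also occurs in the first and leads to the same place. An exit in the first copy alone can occur only on an arc where that copy has strictly more vehicles. In each case the order is preserved. ∎
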